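# Lifting an Edge of an Outcome Polyhedron by a Ratio Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let V be the image of a compact polyhedron W under a linear map. Benson and Sun showed that if an extreme point w of W is mapped to an extreme point v of V, then each edge of V at v can be entered by moving along an edge of W at w. This article gives a short proof of their theorem from the definitions of a polyhedron and a face. The proof consists of one minimal choice and one ratio test. It needs no case analysis, and it does not use the fact that the edges at an extreme point generate the cone of feasible directions. It also applies when W is unbounded, when v is not extreme, and when the edge of V is replaced by any face that contains v and another point.

**Key words:** Outcome polyhedron; Pivoting; Neighborhood problem; Degeneracy; Minimal support; Ratio test

## 1. Introduction

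Consider an optimization problem whose feasible set is a polyhedron $W\subseteq\Re^n$ and whose objective depends on the decision $z$ only through $Cz$, where $C$ is a $p\times n$ matrix. Such a problem can be posed over the *outcome polyhedron*

$$V=C[W]=\{Cz\mid z\in W\}.$$

When $p$ is small, it is attractive to search the extreme points of $V$ by moving along its edges. Usually, however, only $W$ is given by explicit constraints, so the edges of $V$ must be recovered from those of $W$.

Dauer and Liu [5] and Dauer [4] studied how to do this with simplex tableaus. One complication is that many extreme points of $W$ may have the same image. Another is that any of them may be degenerate. Benson and Sun [2, Theorem 4.2] settled both matters for compact $W$. They showed that if $v$ is an extreme point of $V$, then the edges at *any one* extreme point $w$ of $W$ with $Cw=v$ reveal all of the edges of $V$ at $v$. This is the main theorem of [2], and the pivoting procedure developed there rests on it.

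The purpose of this article is to give a simpler proof of that theorem. Section 2 reviews the available arguments and the results on which they depend. Section 3 contains the new proof, followed by the theorem in its original form and in the form needed for pivoting. Section 4 traces the proof on a small degenerate example.

## 2. Motivation

A *polyhedron* is the solution set of finitely many weak linear inequalities. As in [8], a *face* of a convex set $K$ is a convex subset $F$ of $K$ such that, whenever a strict convex combination of two points of $K$ lies in $F$, both points lie in $F$. An *extreme point* is a point that forms a face by itself, and an *edge* is a face of dimension one. Requiring some of the inequalities of a polyhedron to hold as equations produces a face, because a strict convex combination of two nonnegative slacks is zero only if both are zero.

Let $W$ be compact, let $w$ and $v=Cw$ be extreme points of $W$ and $V$, and let $E$ be an edge of $V$ at $v$. The proof in [2] passes to the inverse image $F=\{z\in W\mid Cz\in E\}$, which is a face of $W$ by [1]. It treats the cases $\dim F=1$ and $\dim F\geqslant 2$ separately. In the second case it uses, without proof, the following classical fact.

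> **(M)** Every feasible direction at an extreme point of a polyhedron is a nonnegative combination of the directions of the edges at that point.

If (M) is granted, the argument can be cut to one sentence: were $C$ to annihilate every edge direction of $F$ at $w$, it would be constant on $F$, whereas $C[F]=E$. Thus all of the difficulty lies in (M), which is a form of Minkowski's theorem. We know of three standard ways to supply the missing work.

1. One can construct the vertex figure at $w$, match its vertices with the edges at $w$, and use the theorem that a polytope is the convex hull of its vertices. See Ziegler [10, Lemma 3.6].

2. One can decompose a feasible direction, by induction, into vectors of minimal support, and prove separately that these vectors generate extreme rays. See Rockafellar [7] and Müller and Regensburger [6, Theorem 3 and Proposition 5].

3. One can bypass (M) by cutting the cone of feasible directions of $F$ with a suitable hyperplane and taking an extreme point of the section, in the manner of Bertsimas and Tsitsiklis [3, Section 4.8]. This requires an inequality description of $F$, the existence theorem for extreme points, and the rank characterizations of extreme points and edges.

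A related global result, which lifts all of $V$ onto a union of faces of $W$, is due to Walkup and Wets [9].

The proof below uses none of these results. It is closest to the second approach, from which it borrows the classical device of shrinking a support by a ratio test (see [7] and [6, Lemma 2]). The simplification comes from minimizing the support only among the points that are mapped into $E\setminus\{v\}$. The same ratio test then shows both that the resulting face has no point other than $w$ mapped to $v$, and that this face is an edge. We have not found this arrangement in the literature.

## 3. Lifting an edge of *V*

**THEOREM 3.1.** *Let $W\subseteq\Re^n$ be a polyhedron, let $C$ be a $p\times n$ matrix, and let $V=C[W]$. Let $w$ be any extreme point of $W$, and let $E$ be a face of $V$ that contains $v=Cw$ and at least one other point. Then some edge $G$ of $W$ contains both $w$ and a point $x$ with $Cx\in E\setminus\{v\}$.*

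*Proof.* Translate so that $w=0$ and $v=0$. Let $\langle a_i,z\rangle\geqslant 0$, $i\in I$, be the constraints of $W$ that are tight at $0$, and define the *support* of $z\in\Re^n$ by

$$S(z)=\{i\in I\mid\langle a_i,z\rangle\neq 0\}.$$

The finitely many other constraints are slack at $0$, so

$$\langle a_i,z\rangle\geqslant 0\ \text{ for all } i\in I\quad\Longrightarrow\quad \varepsilon z\in W\ \text{ for all small }\varepsilon>0.\tag{1}$$

In particular, $S(z)\neq\emptyset$ when $z\neq0$, since otherwise the extreme point $0$ would be the midpoint of the points $\pm\varepsilon z\in W$.

Among the points $x\in W$ with $Cx\in E\setminus\{0\}$, choose one whose support has the fewest elements. The set

$$G=\{z\in W\mid S(z)\subseteq S(x)\}$$

is obtained by making the constraints in $I\setminus S(x)$ equations. It is therefore a face of $W$, and it contains $0$ and $x$. It suffices to show that every nonzero $z\in G$ is a multiple of $x$.

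Given such a point $z$, set

$$t=\min_{i\in S(z)}\frac{\langle a_i,x\rangle}{\langle a_i,z\rangle}>0,\qquad u=x-tz.\tag{2}$$

Then $\langle a_i,u\rangle\geqslant0$ for all $i\in I$. Also $S(u)\subsetneq S(x)$, since an index attaining the minimum drops out. By (1), both $\varepsilon u$ and $\varepsilon tz$ lie in $G$ for some $\varepsilon\in(0,1]$. The midpoint of their images is $(\varepsilon/2)Cx\in E$, and $E$ is a face of $V$, so $C(\varepsilon u)\in E$. Because $\varepsilon u$ has smaller support than $x$, the choice of $x$ forces

$$Cu=0,\quad\text{and hence}\quad Cz=(1/t)\,Cx\neq0.$$

Since $z$ was an arbitrary nonzero point of $G$, the origin is the only point of $G$ that $C$ maps to $0$. But $\varepsilon u$ is such a point. Therefore $u=0$, and $z=(1/t)x$. □

The theorem of Benson and Sun follows at once. In [2], the edge $E$ is specified by a segment $\{v+\theta d_v\mid 0\leqslant\theta\leqslant\gamma\}$ that it contains. This segment does not enter the conclusion, so we omit it.

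**COROLLARY 3.1** ([2, Theorem 4.2]). *Let $W$ be a nonempty, compact polyhedron, let $v$ be an extreme point of $V=C[W]$, and let $E$ be an edge of $V$ containing $v$. Let $w$ be any extreme point of $W$ with $Cw=v$. For each $\beta>0$, there is a nonzero vector $d_w$ such that, whenever $0<\theta\leqslant\beta$,*

(a) *$w+\theta d_w$ lies on an edge of $W$, and*

(b) *$C(w+\theta d_w)\in E\setminus\{Cw\}$.*

*Proof.* Take $G$ and $x$ from Theorem 3.1, and set $d_w=(x-w)/\beta\neq0$. With $\lambda=\theta/\beta\in(0,1]$, the point $w+\theta d_w=(1-\lambda)w+\lambda x$ lies in $G$. Its image $(1-\lambda)v+\lambda Cx$ lies in $E\setminus\{v\}$. □

For pivoting, one wants to recover the whole of $E$ from a neighbor of $w$, that is, from the other endpoint of an edge at $w$.

**COROLLARY 3.2.** *Under the assumptions of Corollary 3.1, $w$ has a neighbor $w'$ in $W$ such that $r=C(w'-w)$ is nonzero and*

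$$E=V\cap\{v+\theta r\mid\theta\geqslant0\}.$$

*Proof.* The edge $G$ constructed above is a compact segment, and the extreme point $w$ is one of its endpoints. Let $w'$ be the other. Then $r$ is a positive multiple of $Cx-v$. The edge $E$ has $v$ as an endpoint and contains $Cx$, so it lies on the stated ray.

Conversely, let $y\in V$ lie on this ray. If $y$ lies between $v$ and $Cx$, then $y\in E$ by convexity. Otherwise $Cx$ lies strictly between $v$ and $y$, and $y\in E$ because $E$ is a face. □

**REMARK 3.1.** The proof of Theorem 3.1 never selects a basis, so degeneracy and redundant constraints need no special treatment. It does not use compactness of $W$, extremality of $v$, or the assumption that $\dim E=1$. We do not claim this added generality as new, since it can also be deduced from (M). Polyhedrality cannot be dropped: a disk projects onto a segment but has no edges.

**REMARK 3.2.** The same argument proves (M). Take $w=0$, and let $N$ be the convex cone generated by $0$ and the edges of $W$ at $0$. Suppose that $W\not\subseteq N$. Choose $x\in W\setminus N$ of smallest support, and define $G$ as before. For each nonzero $z\in G$, minimality puts the vector $u$ of (2) in $N$. Then $z\notin N$, because $x=u+tz\notin N$. Thus $G\cap N=\{0\}$, and so $u=0$. This makes $G$ an edge at $0$ that is not contained in $N$, a contradiction.

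## 4. Example

Let $W\subseteq\Re^3$ be the pyramid defined by the following constraints, numbered 1 to 5:

$$z_1\geqslant0,\quad z_2\geqslant0,\quad z_3-z_1\geqslant0,\quad z_3-z_2\geqslant0,\quad z_3\leqslant1.$$

Let $Cz=(z_1,z_2)$, so that $V$ is the unit square. Take $w=(0,0,0)$ and $E=[0,1]\times\{0\}$. Both complications mentioned in Section 1 are present. The point $w$ is degenerate, with $I=\{1,2,3,4\}$, and the extreme point $(0,0,1)$ has the same image as $w$.

The candidates for $x$ are the points $(x_1,0,x_3)$ with $0<x_1\leqslant x_3\leqslant1$. The support is $\{1,3,4\}$ when $x_1<x_3$, and it is $\{1,4\}$ when $x_1=x_3$. A minimal choice is therefore $x=(1,0,1)$, which yields the edge

$$G=\{(s,0,s)\mid 0\leqslant s\leqslant1\}.$$

This edge is mapped onto $E$.

To see the role of the last paragraph of the proof, suppose that we had taken the nonminimal candidate $x=(1/2,0,1)$. Then $G$ would be the triangular face on which $z_2=0$. With $z=(1,0,1)$, formula (2) gives $t=1/2$ and $u=(0,0,1/2)$. Here $Cu=0$, so no better candidate has yet appeared. However, $u$ is a nonzero point of $G$ and may itself serve as $z$. Formula (2) then gives $t=1$ and the remainder $(1/2,0,1/2)$, which is a candidate with the smaller support $\{1,4\}$.
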